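# The Uniform Polyak–Łojasiewicz Condition in Bilevel Optimization Is Convexity in Disguise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several near-optimal methods for bilevel optimization replace lower-level strong convexity by the uniform Polyak–Łojasiewicz (PŁ) condition: the penalty functions $g+\sigma f$, $0\le\sigma\le\bar\sigma$, are PŁ with a common constant. We ask how far this condition is from convexity. For smooth data, we prove that one global change of the lower-level variable, independent of $\sigma$, makes all the penalty functions convex if and only if the lower-level solution set is diffeomorphic to a Euclidean space. This requirement always holds after two dummy variables are appended. If the solution set is bounded, all the penalty functions become strongly convex. The result extends the recent convexification theorem for one PŁ function to the whole penalty family. Examples show that the new domain cannot always be the whole space, and that the analogous statement for convex combinations of four functions is false.

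## 1 Introduction

Consider the bilevel problem
$$
\min_{x\in\mathbb R^{d_x},\ y\in Y^*(x)} f(x,y),\qquad Y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y).\tag{1}
$$
Fully first-order methods approach (1) through the penalty functions $g_\sigma=g+\sigma f$. Kwon et al. [2] imposed an error bound on $g_\sigma$ uniformly in small $\sigma$. Chen, Xu and Zhang [3] used the equivalent uniform PŁ condition to obtain a $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity. Shi et al. [1] reached the same complexity with adaptive stepsizes.

The condition permits nonconvexity and multiple minimizers. However, the three problems for which it is verified in [1] all have the form $f=F(x,By)$, $g=G(x,By)$, where $B$ is linear and $G+\sigma F$ is strongly convex in its second argument. Moreover, [1, Lemma 4.3] shows that the condition forces $f(x,\cdot)$ to be constant on $Y^*(x)$. These observations suggest a question:

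> Is every uniformly PŁ problem a problem with convex penalty functions, written in different lower-level coordinates?

The closest work concerns a single function. Rebjock and Boumal [4] showed that a smooth PŁ function has a manifold of minimizers, with a positive definite Hessian in the normal directions. Boumal, Criscitiello and Rebjock [5] proved that this manifold is contractible. They also proved that a global diffeomorphism turns the function into a convex quadratic when the manifold is diffeomorphic to a Euclidean space. Sontag [6] extended these results to weaker gradient-domination conditions. Masiha et al. [7] use the manifold structure in bilevel optimization, with a PŁ-type condition on $g$ alone. Convexity after reparametrization is often called hidden convexity [8].

Applying [5] to each $g_\sigma$ gives coordinates that depend on $\sigma$, so it does not reformulate the penalty family of (1). The difficulty is to convexify $g$ and $g_{\bar\sigma}$ at the same time. Table 1 compares the results.

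**Table 1.** Structural results under PŁ conditions. The last two rows assume that the solution set is diffeomorphic to a Euclidean space.

| Work | Functions | Region | Conclusion |
|---|---|---|---|
| [1, Lemma 4.3] | penalty family | on $Y^*(x)$ | $f$ is constant |
| [4] | one | near a minimizer | Morse–Bott property |
| [5, 6] | one | global | convex in suitable coordinates |
| **Theorem 3.2** | penalty family | global | all convex in the same coordinates |

### 1.1 Contributions

(i) We prove a dichotomy at each $x$. Either $\nabla_yf$ vanishes on all of $Y^*(x)$, or the directions of non-uniqueness are dummy variables for both levels along the penalty path (Proposition 3.1 and Theorem 3.1).

(ii) We give a necessary and sufficient condition for one global change of variables to convexify every $g_\sigma$ (Theorem 3.2). The change of variables follows a common ascent flow for a time given by a convex barrier.

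(iii) We show that three natural strengthenings are false (Section 5).

## 2 Preliminaries

### 2.1 Definitions and assumptions

Smooth means $C^\infty$. A function $h$ with minimum $h^*$ is *$\mu$-PŁ* if $\|\nabla h\|^2\ge2\mu(h-h^*)$ everywhere. We write $g_\sigma^*(x)$ and $Y_\sigma^*(x)$ for the minimum and the minimizer set of $g_\sigma(x,\cdot)$. The derivative of $h$ along a vector field $X$ is $Xh$, and $H^\dagger$ is the Moore–Penrose inverse of $H$.

**Assumption 2.1.** There are $\mu,\bar\sigma>0$ such that:

(i) for all $x$ and $\sigma\in[0,\bar\sigma]$, the function $g_\sigma(x,\cdot)$ attains its minimum and is $\mu$-PŁ;

(ii) $f$ and $g$ are smooth, and $\nabla^2_{yx}f$ and $\nabla^2_{yx}g$ are bounded.

Part (i) is [1, Assumption 2.1(i)]. Part (ii) asks for more derivatives than [1], but its bounds follow from the Lipschitz gradients assumed there. We allow $d_x=0$. Thus every result applies to any one frozen $x$, with no bounds on derivatives.

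**Example 2.1.** On $\mathbb R^3$, let $g=\frac12(y_1^2+y_2^2)$ and $f=y_1\cos y_3+y_2\sin y_3$. Then
$$
g_\sigma=\tfrac12(y_1+\sigma\cos y_3)^2+\tfrac12(y_2+\sigma\sin y_3)^2-\tfrac12\sigma^2
$$
is $1$-PŁ. For $\sigma>0$ its minimizers form a helix, so no linear change of variables makes it convex. Rotating $(y_1,y_2)$ by the angle $-y_3$ convexifies every $g_\sigma$.

### 2.2 Preliminary results

**Lemma 2.1** ([4, 5]). *Let $h:\mathbb R^d\to\mathbb R$ be smooth and $\mu$-PŁ, with minimizer set $S$. Then $\mu\operatorname{dist}(y,S)\le\|\nabla h(y)\|$ for all $y$. The set $S$ is a closed, contractible, smoothly embedded submanifold without boundary. For $y\in S$, we have $\ker\nabla^2h(y)=T_yS$, and the nonzero eigenvalues of $\nabla^2h(y)$ are at least $\mu$.*

We also use three standard facts. See [11, 12] for the first two and [13] for the last.

**Lemma 2.2.**

(i) *Suppose a smooth map is a local diffeomorphism at every point of a set $F$ and maps $F$ homeomorphically onto its image. Then it maps a neighborhood of $F$ diffeomorphically onto an open set.*

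(ii) *A smooth vector bundle over a contractible manifold has a smooth global frame.*

(iii) *Let $M$ be a contractible smooth $m$-manifold without boundary. If $m\le2$, then $M$ is diffeomorphic to $\mathbb R^m$. If $m\ge3$, then $M\times\mathbb R^2$ is diffeomorphic to $\mathbb R^{m+2}$.*

## 3 Simultaneous Convexification of the Penalty Functions

Assumption 2.1 is in force throughout Sections 3 and 4. The proofs are given in Section 4.

### 3.1 The penalty path

**Proposition 3.1.**

(i) *There are a contractible manifold $M$ and a smooth map $\Gamma$ such that $(x,\sigma,v)\mapsto(x,\sigma,\Gamma(x,\sigma,v))$ is a diffeomorphism from $\mathbb R^{d_x}\times[0,\bar\sigma]\times M$ onto $\mathcal S=\{(x,\sigma,y):y\in Y^*_\sigma(x)\}$.*

(ii) *The value $g^*_\sigma(x)$ is smooth in $(x,\sigma)$. At every $y\in Y_\sigma^*(x)$,*
$$
\partial_\sigma g^*_\sigma=f,\qquad 
\partial^2_\sigma g^*_\sigma=-\nabla_yf^\top(\nabla^2_{yy}g_\sigma)^\dagger\nabla_yf.\tag{2}
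$$

(iii) *Each $x$ has one of two types.*

- ***Degenerate:*** *the sets $Y^*_\sigma(x)$ coincide, and $\nabla_yf$ vanishes on them.*
- ***Regular:*** *$\nabla_yf$ vanishes nowhere on these sets, and $\partial^2_\sigma g^*_\sigma(x)<0$ for all $\sigma\in[0,\bar\sigma]$.*

The first identity in (2) recovers the constancy proved in [1]. The second is a further necessary condition. For example, take $g=y_1^2/2$ and $f=y_1(2+\sin y_2)$. Then $f$ is constant on $Y^*$, but the second identity rules out the uniform PŁ condition.

Put $m=\dim M$ and $k=d-m$. Call an open ball $\mathcal X\subset\mathbb R^{d_x}$ *admissible* if the type is constant on a neighborhood of its closure. Regular points form an open set, so admissible balls cover a dense open set. When $d_x=0$, the single parameter point is admissible. Define the *penalty path*
$$
P=\{(x,y):x\in\mathcal X,\ y\in Y^*_\sigma(x)\text{ for some }\sigma\in[0,\bar\sigma]\}.
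$$

Let $I=[-1,1]$. In the regular case, write $u=(t,w)\in\mathbb R\times\mathbb R^{k-1}$ and $A=I\times\{0\}$. In the degenerate case, write $u=w\in\mathbb R^k$ and $A=\{0\}$.

**Theorem 3.1.** *Let $\mathcal X$ be admissible. A neighborhood of $P$ has smooth coordinates $(x,u,v)$, ranging over an open subset of $\mathcal X\times\mathbb R^k\times M$, in which $P=\mathcal X\times A\times M$ and $Y^*_\sigma(x)=\{u=u_\sigma(x)\}$ for some $u_\sigma(x)\in A$. Moreover:*

(i) *In the regular case,*
$$
f=a_0(x)+a_1(x)t,\qquad g=\psi(x,t)+\|w\|^2+R(x,t,v),\tag{3}
$$
*where $a_1>0$, and $\partial_t^2\psi>0$ and $R=0$ for $t\in I$. Also $u_0=(1,0)$ and $u_{\bar\sigma}=(-1,0)$.*

(ii) *In the degenerate case, $g_\sigma=g^*_\sigma(x)+w^\top Q_\sigma(x,w,v)w$, with $Q_\sigma$ smooth and positive definite.*

For $t\in I$, neither objective in (3) depends on $v$. Formula (3) is a version of Whitney's fold normal form for non-isolated minimizers. The use of such singularities to study Pareto sets goes back to Smale [9].

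### 3.2 Global convexity

**Theorem 3.2.** *Let $\mathcal X$ be admissible. The following are equivalent.*

(a) *$M$ is diffeomorphic to $\mathbb R^m$.*

(b) *There are an open ellipsoid $U\subset\mathbb R^k\times\mathbb R^m$ containing $A\times\{0\}$, a constant $c>0$, and diffeomorphisms $\Psi_x:U\to\mathbb R^d$ depending smoothly on $x\in\mathcal X$, with the following property. For all $x\in\mathcal X$ and $\sigma\in[0,\bar\sigma]$,*
$$
(u,v)\longmapsto g_\sigma\big(x,\Psi_x(u,v)\big)-\frac c2\|u\|^2\quad\text{is convex on }U,\tag{4}
$$
*and $\Psi_x^{-1}(Y_\sigma^*(x))=U\cap\{u=u_\sigma(x)\}$.*

(c) *For some $x$, a diffeomorphism from a convex open set onto $\mathbb R^d$ makes $g(x,\cdot)$ convex.*

The substitution $y=\Psi_x(u,v)$ changes neither the hyperobjective of (1) nor the penalty values $g_\sigma^*$.

**Corollary 3.1.** *Conclusion (b) holds whenever $m\le2$. It holds for every $m$ after one appends two lower-level variables on which $f$ and $g$ do not depend. If some $Y^*(x)$ is bounded, then (b) holds with every $g_\sigma(x,\Psi_x(\cdot))$ being $c$-strongly convex.*

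**Remark 3.1.** Conversely, any family with the properties in (b) is uniformly PŁ on $U$. Let $G$ be a transformed penalty function, and let $D=\operatorname{diam}U$. Choose $\rho>0$ so that $U$ contains the closed $\rho$-neighborhood of $A\times\{0\}$.

Take $z=(u,v)\in U$ with $\delta=\|u-u_\sigma\|>0$. The segment from $z$ to $(u_\sigma-\rho(u-u_\sigma)/\delta,0)$ contains a minimizer within distance $D\delta/\rho$ of $z$. Hence (4) gives
$$
G(z)-G^*\le\frac{D\delta}{\rho}\|\nabla G(z)\|-\frac c2\delta^2\le\frac{D^2}{2c\rho^2}\|\nabla G(z)\|^2.
$$

**Remark 3.2.** Theorem 3.2 is structural. The map $\Psi_x$ uses global information and is not Lipschitz, so the theorem does not transfer oracle complexity bounds.

## 4 Theoretical Proofs

### 4.1 Proof of Proposition 3.1

Write $\theta=(x,\sigma)$, $h_\theta=g_\sigma(x,\cdot)$, $S_\theta=Y_\sigma^*(x)$ and $H=\nabla^2h_\theta(y)$. On $\mathcal S$, the eigenvalues of $H$ lie in $\{0\}\cup[\mu,\infty)$. Therefore the rank of $H$ is locally constant on $\mathcal S$.

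Fix $(\theta_0,y_0)\in\mathcal S$, and split $y=(p,q)$ along the range and kernel of $H$ at this point. By the implicit function theorem, for $\theta$ near $\theta_0$, the solutions of $\nabla_ph_\theta=0$ in a small product of balls around $y_0$ form a connected graph $p=\pi(\theta,q)$, with $\pi$ smooth.

The part of $S_\theta$ in this product is a closed subset of the graph. It is also open in the graph, being a submanifold of the same dimension. It is nonempty for $\theta$ near $\theta_0$, because
$$
\operatorname{dist}(y_0,S_\theta)\le\|\nabla h_\theta(y_0)\|/\mu\to0.
$$
Thus it is the entire graph. It follows that $\mathcal S$ is a smooth manifold with boundary, its projection to $\theta$ is a submersion, and $g^*_\sigma(x)$ is smooth. The matrix $H^\dagger$ is smooth on $\mathcal S$, since the rank is locally constant.

Every direction $\dot\theta$ lifts to a tangent vector $(\dot\theta,\dot y)$ of $\mathcal S$. Differentiating $\nabla h_\theta=0$ gives $H\dot y+(\partial_\theta\nabla h_\theta)\dot\theta=0$. In particular, $\nabla_yf\in\operatorname{range}H$. Since $\ker H=T_yS_\theta$, one lift is
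$$
\dot y=-H^\dagger(\partial_\theta\nabla h_\theta)\dot\theta.\tag{5}
$$
Differentiating $g^*_\sigma=h_\theta(y)$ twice along the lift of the $\sigma$-direction proves (2).

By (2), $\|H^\dagger\nabla_yf\|^2\le-\partial_\sigma^2g^*_\sigma/\mu$. Together with Assumption 2.1(ii), this bounds the speed in (5) uniformly in $y$, for $\theta$ in a compact set. Since $\mathcal S$ is closed, (5) can be integrated along any parameter segment, in either direction. Transporting $M=S_0$ along the segments issuing from $\theta=0$ proves (i). This is Ehresmann's argument.

Finally, suppose $\nabla_yf(x,y)=0$ at some $y\in Y^*_{\sigma_0}(x)$. Then $y$ is critical for every $g_\sigma(x,\cdot)$, so it minimizes all of them. Hence $g^*_\sigma(x)$ is affine in $\sigma$. By (2) and $\nabla_yf\in\operatorname{range}H$, the gradient $\nabla_yf$ vanishes on every $Y_\sigma^*(x)$, and these sets therefore coincide. If there is no such $y$, then (2) gives $\partial^2_\sigma g^*_\sigma(x)<0$ for all $\sigma$. ∎

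### 4.2 Proof of Theorem 3.1

Consider the regular case. Choose smooth $a_0$ and $a_1>0$ so that the equation
$$
\partial_\sigma g_\sigma^*(x)=a_0(x)+a_1(x)t
$$
takes $\sigma=0$ to $t=1$ and $\sigma=\bar\sigma$ to $t=-1$. It defines a smooth function $\sigma(x,t)$ with $\partial_t\sigma<0$. Reparametrize $\Gamma$ by $t$.

By (2), $f(x,\Gamma)=a_0+a_1t$. Thus $t$ can be read off from $f$, and $(x,t,v)\mapsto(x,\Gamma)$ is an embedding with image $P$. By Lemma 2.2(ii), the orthogonal complements of the ranges of $D_{(t,v)}\Gamma$ have a smooth frame $\Lambda(x,t,v)$. Extend $\Gamma$ and $\Lambda$ smoothly to $t\in\mathbb R$. By Lemma 2.2(i), the formula $y=\Gamma+\Lambda w$ defines coordinates near $P$.

We now change coordinates three times. Each change fixes $P$ pointwise and has an invertible derivative there, so Lemma 2.2(i) applies.

1. Replace $t$ by $(f-a_0)/a_1$. Then $f=a_0+a_1t$ throughout the chart. At points of $Y_\sigma^*(x)$, we have $\nabla_wg=\nabla_wg_\sigma=0$. We also have $\nabla^2_{ww}g=\nabla^2_{ww}g_\sigma\succ0$ there, because the kernel of the Hessian of $g_\sigma$ consists of the $v$-directions.
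2. Replace $w$ by $\nabla_wg$. Now $w=0$ is critical for $g$ with $(x,t,v)$ fixed. On a smaller neighborhood, Taylor's formula gives $g=g|_{w=0}+w^\top Qw$, with $Q$ smooth and positive definite.
3. Replace $w$ by $Q^{1/2}w$.

For $t\in I$, the value $g|_{w=0}=g_\sigma^*-\sigma\partial_\sigma g^*_\sigma$ does not depend on $v$. Call it $\psi(x,t)$, extend it smoothly in $t$, and put $R=g|_{w=0}-\psi$. Stationarity on $Y^*_\sigma(x)$ gives $\partial_t\psi=-a_1\sigma(x,t)$. Hence $\partial_t^2\psi>0$ on $I$, which proves (i).

In the degenerate case, use the coordinates $y=\Gamma(x,0,v)+\Lambda(x,v)w$, where $\Lambda$ is a normal frame. Taylor's formula and Lemma 2.1 give (ii). ∎

### 4.3 Preparatory lemmas for Theorem 3.2

Assume $M=\mathbb R^m$. Apply Theorem 3.1 on a slightly larger ball, and restrict to the compact set $\overline{\mathcal X}$. We suppress $x$ from now on. Neighborhoods and cutoff functions are taken in $\overline{\mathcal X}\times\mathbb R^d$, and constants are uniform in $x$. Vector fields and derivatives have no $x$-component. We identify points near $P$ with their coordinates $z=(u,v)$.

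Put $h_0=g$ and $h_1=g_{\bar\sigma}$. Every $g_\sigma$ is a convex combination of these two functions. Near $P$,
$$
h_i=\psi_i(t)+R(t,v)+w^\top Q_iw,\qquad i=0,1.\tag{6}
$$
In the regular case, $Q_i$ is the identity, $\psi_i''>0$ near $I$, and $\psi_i'$ has a zero in $I$. In the degenerate case, $\psi_i$ is constant and $R=0$. In that case, all terms below that involve $t$, $\xi$ or $\zeta_i$ are omitted.

The first lemma gives a common ascent field near $P$ that also expands the solution sets.

**Lemma 4.1.** *There is a smooth bounded function $\xi(t)$, vanishing on $I$ and satisfying $t\xi(t)>0$ off $I$, and a smooth function $\eta:\mathbb R^m\to(0,1]$, with the following properties. Put $\zeta_i=\psi_i'\xi$ and*
$$
Z=\xi(t)\partial_t+w\cdot\partial_w+\eta(v)\,v\cdot\partial_v.
$$
*On a neighborhood $W$ of $P$, for $i=0,1$,*
$$
\|DR\|+\|D^2R\|\le\xi^2\le\zeta_i,\qquad ZQ_i\succeq-Q_i,\qquad Zh_i\ge\tfrac12\zeta_i+w^\top Q_iw.\tag{7}
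$$
*In particular, $Zh_i>0$ on $W\setminus P$.*

*Proof.* All derivatives of $R$ vanish for $t\in I$. By Taylor's theorem, there are integers $j_1<j_2<\cdots$ such that
$$
\|DR\|+\|D^2R\|\le2^{-jn}\quad\text{if } j\ge j_n,\ |t|\le1+2^{1-j},\ \|v\|\le n.
$$
Let $n(j)$ be the largest $n$ with $j_n\le j$, or zero if there is none. Then $n(j)\to\infty$. Take a smooth function $\vartheta$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. Set
$$
\xi(t)=\operatorname{sgn}(t)\sum_{j\ge0}2^{-jn(j)/2}\,\vartheta\big(2^j(|t|-1)\big).
$$
The series and all its derivatives converge uniformly. If $2^{-j}\le|t|-1\le2^{1-j}$, then $\xi(t)^2\ge2^{-jn(j)}$. This proves $\|DR\|+\|D^2R\|\le\xi^2$ near $P$.

Near $I$, we have $\zeta_i\ge c'\operatorname{dist}(t,I)|\xi|$ for some $c'>0$, whereas $|\xi|=o(\operatorname{dist}(t,I))$. Hence $\xi^2=o(\zeta_i)$ as $t$ approaches $I$ from outside. After shrinking the neighborhood, $\xi^2\le\zeta_i$ and
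$$
|ZR|\le(|\xi|+\|v\|)\xi^2\le\zeta_i/2.
$$

In the regular case, take $\eta=1$. In the degenerate case, choose $\eta$ pointwise so small that $\eta(v)\|v\cdot\partial_vQ_i\|\le\frac12\lambda_{\min}(Q_i)$ on $P$. In both cases, $ZQ_i\succeq-Q_i$ near $P$. The last inequality in (7) now follows from
$$
Zh_i=\zeta_i+ZR+w^\top(2Q_i+ZQ_i)w.\qquad∎
$$

We next extend $Z$ to the whole space. The construction uses the minimum-norm direction of multiobjective optimization [10] and Łojasiewicz's finite-length argument.

**Lemma 4.2.** *There is a smooth complete vector field $X$ that equals $Z$ near $P$ and satisfies $Xh_0>0$ and $Xh_1>0$ off $P$. Every backward orbit approaches $A\times\{0\}$.*

*Proof.* Define
$$
E(y)=\min_{\sigma\in[0,\bar\sigma]}\big(g_\sigma(y)-g^*_\sigma\big).
$$
This function is locally Lipschitz and vanishes exactly on $P$. In particular, $P$ is closed.

At $y\notin P$, let $p$ be the point of least norm on the segment $[\nabla h_0(y),\nabla h_1(y)]$. Then $\langle p,\nabla h_i\rangle\ge\|p\|^2$. Since $p=\nabla g_\sigma(y)$ for some $\sigma$, the uniform PŁ condition gives $\|p\|^2\ge2\mu E(y)$. Thus the constant field $p/\|p\|$ increases both $h_i$ at rate at least $\sqrt{\mu E}$ near $y$. A partition of unity yields a smooth field $Y$ off $P$ with
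$$
\|Y\|\le1,\qquad Yh_i\ge\sqrt{\mu E}.
$$

For each $n\ge1$, choose $\rho_n>0$ so that the compact set
$$
B_n=\{\operatorname{dist}(u,A)\le\rho_n,\ \|v\|\le n+1\}
$$
lies in $W$. Choose $\delta_n\in(0,1/n)$ such that $E>\delta_n$ on $B_n\cap\{\operatorname{dist}(u,A)=\rho_n\}$ and
$$
2\sqrt{\delta_n/\mu}\,\max_{B_n}\|D_yv\|<1.\tag{8}
$$
The open sets $O_n=\{\operatorname{dist}(u,A)<\rho_n,\ \|v\|<n,\ E<\delta_n\}$ cover $P$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one near $P$ and supported in $\bigcup_nO_n$. Put
$$
X=\chi Z+(1-\chi)Y.
$$
Then $Xh_i>0$ off $P$. On $P$, the field is $\eta(v)v\cdot\partial_v$. Thus orbits in $P$ are complete, and each $Y_\sigma^*$ is invariant.

For every $\sigma$, we have $Xg_\sigma\ge(1-\chi)\sqrt{\mu E}$. Along any orbit, it follows that $\frac{d}{d\tau}E\ge(1-\chi)\sqrt{\mu E}$ almost everywhere. Consequently,
$$
\int_{\tau_1}^{\tau_2}(1-\chi)\,d\tau\le2\sqrt{E(y(\tau_2))/\mu}.\tag{9}
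$$

*Backward orbits.* A backward orbit starting in $O_n$ stays in $B_n$. It cannot reach $\operatorname{dist}(u,A)=\rho_n$, since $E$ does not increase. It cannot reach $\|v\|=n+1$ either: the field $-Z$ does not increase $\|v\|$, and the total contribution of $Y$ is less than one by (8) and (9).

Every backward orbit meets some $O_n$. Otherwise it would have speed at most one, exist for all negative times, and contradict (9). Thus all backward orbits are complete and bounded.

The limit set of a backward orbit is compact and invariant, and $h_0$ is constant on it. Since $Xh_0>0$ off $P$, it lies in $P$. The only bounded full orbits in $P$ have $v=0$. Hence the limit set lies in $A\times\{0\}$.

*Forward orbits.* Suppose an orbit outside $P$ escapes to infinity in finite time. It must meet $\bigcup_nO_n$ at times arbitrarily close to the escape time, because its speed elsewhere is at most one. But $E$ is bounded below by a positive constant along the forward orbit, and $\delta_n\to0$. So the orbit meets only finitely many $O_n$. Their union has compact closure, a contradiction. ∎

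Let $\Phi_r$ be the flow of $X$. Fix a compact coordinate neighborhood $K$ of $A\times\{0\}$ near which $X=Z$. Define
$$
\hat h_i(z,r)=h_i(\Phi_r(z)),\qquad z\in K,\ r\ge0.
$$
Then $\partial_r\hat h_i\ge0$. The next lemma bounds the negative curvature of $\hat h_i$ by this rate of ascent, even where the rate vanishes. We write $D^2h[\omega]$ for the Hessian quadratic form at the vector $\omega$.

**Lemma 4.3.** *There are $c>0$ and a continuous nondecreasing function $C:[0,\infty)\to[1,\infty)$ such that, on $K\times[0,\infty)$ and for all $\omega=(\dot u,\dot v,\dot r)$,*
$$
D^2\hat h_i[\omega]\ge2c\|\dot u\|^2-C(r)\,\partial_r\hat h_i\,\|\omega\|^2.\tag{10}
$$

*Proof.* Choose $c>0$ with $\psi_i''\ge4c$ on $I$ and $\lambda_{\min}(Q_i)\ge2c$ on $K\cap P$. By compactness, it suffices to prove (10) near each $(z_0,r_0)$ with some constant $C$, which may change from line to line. If $z_0\notin P$, this is immediate from $\partial_r\hat h_i(z_0,r_0)>0$.

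Let $z_0\in P$. Its orbit stays in $P$, so near $(z_0,r_0)$ the flow is that of $Z$:
$$
\Phi_r(t,w,v)=(T(t,r),e^rw,V(v,r)).
$$
By (6),
$$
\hat h_i=\psi_i(T)+R(T,V)+w^\top\hat Qw,\qquad \hat Q=e^{2r}\,Q_i\circ\Phi_r.
$$
By (7), $\hat Q$ is nondecreasing in $r$ along the orbit of $z_0$. Hence $\lambda_{\min}(\hat Q)\ge3c/2$ near $(z_0,r_0)$, and
$$
\partial_r\hat h_i\ge\tfrac12\zeta_i(T)+c\|w\|^2.\tag{11}
$$
We estimate the three terms of $\hat h_i$ separately.

*First term.* Put $a(t,r)=\psi_i(T(t,r))$. Since $T(t,r)=t$ for $t\in I$, we have $a_{tt}\ge3c$ near the chosen point. Also $a_r=\zeta_i(T)$, so
$$
a_{tr}=\zeta_i'(T)T_t,\qquad a_{rr}=(\psi_i''\xi^2+\xi'\zeta_i)(T)\ge-C\zeta_i(T).
$$
The function $\zeta_i$ is smooth and nonnegative near $I$, so $(\zeta_i')^2\le C\zeta_i$ on a smaller neighborhood. This is Glaeser's inequality, obtained by applying Taylor's bound to $\zeta_i(t-\zeta_i'(t)/C)\ge0$ for large $C$. Young's inequality now gives
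$$
D^2a[\omega]\ge2c\,\dot t^2-C\zeta_i(T)\dot r^2.
$$

*Second term.* By the chain rule and (7), the Hessian of $R(T,V)$ has norm at most $C\zeta_i(T)$.

*Third term.* The product rule and Young's inequality give
$$
\begin{aligned}
D^2(w^\top\hat Qw)[\omega]
&\ge3c\|\dot w\|^2-C\|w\|\|\dot w\|\|\omega\|-C\|w\|^2\|\omega\|^2\\
&\ge2c\|\dot w\|^2-C\|w\|^2\|\omega\|^2.
\end{aligned}
$$

Adding the three estimates and using (11) proves (10). ∎

### 4.4 Proof of Theorem 3.2

Clearly (b) implies (c). Under (c), the preimage of $Y^*(x)$ is convex and is an $m$-dimensional submanifold without boundary. It is therefore a convex open subset of its affine hull, and so is diffeomorphic to $\mathbb R^m$. This proves (a). It remains to show that (a) implies (b).

*Step 1: a convex barrier.* Choose a smooth function $\lambda$ on $[0,\infty)$ with $\lambda'\ge C$ and $e^\lambda\ge C$, where $C$ is the function in Lemma 4.3. For $N\ge1$, put
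$$
J=\int_0^\infty e^{-N\tau-\lambda(\tau)}d\tau\ \ge\ \frac{e^{-1-\lambda(1)}}N.
$$
Fix $N$ so large that $Je^N\ge2$. Let $\phi:[0,1)\to[0,\infty)$ be the inverse of
$$
r\longmapsto J^{-1}\int_0^re^{-N\tau-\lambda(\tau)}d\tau.
$$
At $r=\phi(s)$, we have
$$
\phi'=Je^{Nr+\lambda(r)}\ge Je^{Nr}C(r),\qquad 
\phi''=(N+\lambda'(r))(\phi')^2\ge C(r)(\phi')^2.\tag{12}
$$

For $0<\varepsilon\le1$, define
$$
s(z)=\frac{t^2}{(1+\varepsilon)^2}+\frac{\|w\|^2+\|v\|^2}{\varepsilon^2},\qquad U=\{s<1\},\qquad b=\phi\circ s.
$$
The ellipsoid $U$ contains $A\times\{0\}$ and shrinks to it as $\varepsilon\to0$. Points of $A\times\{0\}$ are fixed by the flow, so $\partial_r\hat h_i=0$ there. We can therefore fix $\varepsilon$ such that $\overline U\subset K$, $\varepsilon^2\le2J$, and
$$
C(1)\,\partial_r\hat h_i\le c\quad\text{on }U\times[0,1].\tag{13}
$$

Given $z\in U$ and a direction $\dot z$, set $r=b(z)$, $\dot r=Db(z)\dot z$ and $\omega=(\dot z,\dot r)$. By (12),
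$$
D^2b[\dot z]\ge C(r)\Big(\dot r^2+Je^{Nr}\big[\tfrac12\dot t^2+2\varepsilon^{-2}(\|\dot w\|^2+\|\dot v\|^2)\big]\Big).
$$
The choices of $N$ and $\varepsilon$ then give
$$
D^2b[\dot z]\ge C(r)\big(\|\omega\|^2-\mathbf 1_{\{r<1\}}\dot t^2\big).\tag{14}
$$

*Step 2: the change of variables.* Define
$$
\Psi(z)=\Phi_{b(z)}(z),\qquad z\in U.
$$
Since $Zs\ge0$, the set $U$ is invariant under the backward flow. Fix $y\in\mathbb R^d$. By Lemma 4.2, the set of $\tau$ with $\Phi_{-\tau}(y)\in U$ is a nonempty interval $(\tau_0,\infty)$, possibly with $\tau_0=-\infty$. On this interval, consider
$$
\ell(\tau)=\tau-b(\Phi_{-\tau}(y)).
$$
Its derivative is $1+Zb\ge1$, so $\ell\to+\infty$ as $\tau\to\infty$.

We also have $\ell\to-\infty$ as $\tau\downarrow\tau_0$. If $\tau_0$ is finite, the orbit approaches $\partial U$, where $b\to\infty$. If $\tau_0=-\infty$, the claim follows from $b\ge0$.

Thus $\ell$ has exactly one zero, which is smooth in $(x,y)$ by the implicit function theorem. The equation $\Psi(z)=y$ holds exactly when $z=\Phi_{-\tau}(y)$ for this zero. Hence $\Psi$ is a diffeomorphism onto $\mathbb R^d$, smooth in $x$. Since the flow preserves each $Y^*_\sigma$, we have $\Psi^{-1}(Y^*_\sigma)=U\cap\{u=u_\sigma\}$.

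*Step 3: convexity.* We have $h_i(\Psi(z))=\hat h_i(z,b(z))$. The chain rule, (10), (14) and (13) give
$$
\begin{aligned}
D^2(h_i\circ\Psi)[\dot z]
&=D^2\hat h_i[\omega]+\partial_r\hat h_i\,D^2b[\dot z]\\
&\ge2c\|\dot u\|^2-\mathbf 1_{\{r<1\}}C(r)\,\partial_r\hat h_i\,\dot t^2\\
&\ge c\|\dot u\|^2.
\end{aligned}
$$
This proves (4) for $\sigma=0$ and $\sigma=\bar\sigma$. Convex combinations give every other $\sigma$. ∎

### 4.5 Proof of Corollary 3.1

Appending two dummy variables preserves Assumption 2.1 and the type of each $x$, and replaces $M$ by $M\times\mathbb R^2$. The first two claims follow from Lemma 2.2(iii) and Theorem 3.2.

If some $Y^*(x)$ is bounded, then $M$ is compact. A compact manifold without boundary has nonzero top homology modulo two, so it is contractible only if it is a point. Thus $m=0$, and (4) is strong convexity. ∎

## 5 Examples

### 5.1 The domain cannot always be the whole space

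For one function, [5] provides coordinates on all of $\mathbb R^d$. This fails for the penalty family, however small $\bar\sigma$ is.

On $\mathbb R^2$, let $g=y_1^2/2$ and $f=y_1+\beta(y)$. Here $\beta\ge0$ is smooth, has compact support in $\{y_1>1\}$, and is chosen so that $f$ has a strict local maximum. We have
$$
g_\sigma-g_\sigma^*=\tfrac12(y_1+\sigma)^2+\sigma\beta.
$$
If $\sigma\beta\le1/2$ and $\sigma\|\nabla\beta\|\le1/2$, this gap is at most $(y_1+\sigma)^2$, and $\|\nabla g_\sigma\|\ge|y_1+\sigma|/2$. So the family is uniformly $\frac18$-PŁ for small $\bar\sigma$.

Suppose a diffeomorphism $\Psi:\mathbb R^2\to\mathbb R^2$ convexifies $g$ and some $g_\sigma$ with $\sigma>0$. The set $\Psi^{-1}(Y^*)$ is a closed convex curve without boundary, hence a line. Both convex functions are constant on this line, and therefore on every parallel line. The same is then true of $f\circ\Psi$, which contradicts the strict local maximum.

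### 5.2 Smooth dependence on $x$ can fail where the type changes

Let $x\in\mathbb R$ and $y=(p,q)\in\mathbb R^2\times\mathbb R$. Define $a(0,q)=0$ and
$$
a(x,q)=e^{-1/x^2}\big(\cos(x^{-1}\sin q),\ \sin(x^{-1}\sin q)\big),\qquad x\ne0.
$$
Take $g=\frac12\|p\|^2$ and $f=\beta(p)\langle a,p\rangle$, where $\beta$ is a smooth compactly supported cutoff equal to one on the unit ball. All derivatives of $f$ are bounded.

For $\|p\|\le1$, we have $g_\sigma=\frac12\|p+\sigma a\|^2-\frac12\sigma^2\|a\|^2$, and $\|a\|$ does not depend on $q$. For $\|p\|\ge1$ and small $\sigma$, we have $0<g_\sigma\le\frac34\|p\|^2$ and $\|\nabla_pg_\sigma\|\ge\|p\|/2$. Hence Assumption 2.1 holds for small $\bar\sigma$, with
$$
Y^*_\sigma(x)=\{(-\sigma a(x,q),q):q\in\mathbb R\}.
$$
Only $x=0$ is degenerate.

Suppose convexifying diffeomorphisms $\Psi_x$ existed and were smooth in $x$ near zero. Put $\Xi_x=\Psi_x^{-1}$. Each curve $\Xi_x(Y^*_\sigma(x))$ is straight. Let $\Pi_x$ be the orthogonal projection that annihilates the direction $\partial_q\Xi_x(0,0)$. Then $\Pi_x\Xi_x(0,q)$ is constant in $q$. For small $x>0$, put
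$$
q_j=\arcsin(j\pi x),\qquad \nu_j=\Pi_x\partial_{p_1}\Xi_x(0,q_j),\qquad j=-1,0,1.
$$

On each straight curve, the point with parameter $q_0$ lies between those with parameters $q_{\pm1}$. Apply $\Pi_x$, subtract the common value at $\sigma=0$, divide by $\sigma$, and let $\sigma\downarrow0$. Since $a(x,q_j)=(-1)^je^{-1/x^2}(1,0)$, we obtain $-\nu_0\in[\nu_{-1},\nu_1]$. As $x\to0$, however, all three $\nu_j$ tend to the same vector, which is nonzero because $D\Xi_0$ is invertible. This is a contradiction.

### 5.3 The theorem fails for four functions

Theorem 3.2 concerns convex combinations of two functions. For four functions, even local convexification can fail. The example rests on the classical failure of Riesz interpolation for symmetric matrices.

Let $y=(t,w)\in\mathbb R\times\mathbb R^2$ and $(\epsilon_1,\dots,\epsilon_4)=(1,1,-1,-1)$. Let $n_1,n_2$ be the standard basis of $\mathbb R^2$, and let $n_3,n_4$ be that basis rotated by $\pi/4$. Put $\delta=1/200$. A logarithmic cutoff gives a smooth $\beta$ with values in $[0,1]$, equal to one near zero, supported in $\{\|y\|<\delta\}$, and satisfying $\|y\|\|\nabla\beta\|\le\delta$. Define
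$$
h_i=\tfrac12(t-\epsilon_i)^2+\tfrac12\|w\|^2-\tfrac{11}{20}\beta(y)\langle n_i,w\rangle^2.
$$

For convex weights $\lambda_i$, put $\bar\epsilon=\sum\lambda_i\epsilon_i$, $G=\sum\lambda_in_in_i^\top$ and $p=(t-\bar\epsilon,w)$. Up to a constant, the weighted sum is $h=\frac12\|p\|^2-\frac{11}{20}\beta\,w^\top Gw$. It satisfies
$$
\|\nabla h-p\|\le\big(\tfrac{11}{10}\beta\|G\|+\delta\big)\|w\|.
$$
If $|\bar\epsilon|\le1/2$, then
$$
\|G\|=\tfrac12+\tfrac12\sqrt{(\lambda_1-\lambda_2)^2+(\lambda_3-\lambda_4)^2}
\le\tfrac12+\tfrac12\sqrt{(1+\bar\epsilon^2)/2}\le0.9.
$$
If $|\bar\epsilon|>1/2$, then $\|G\|\le1$, and $\|w\|\le\|p\|/2$ on the support of $\beta$. In both cases, $0\le h\le\frac12\|p\|^2$ and $\|\nabla h\|\ge\|p\|/200$. So every convex combination is $200^{-2}$-PŁ and has a unique minimizer.

Now let $\Psi$ be any local $C^2$ diffeomorphism with $\Psi(0)=0$, and put $\omega_i=D\Psi(0)^{-1}(0,n_i)$. Since $\nabla h_i(0)=(-\epsilon_i,0)$, the chain rule gives
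$$
D^2(h_i\circ\Psi)(0)[\omega_i]=-\tfrac1{10}-\epsilon_i\,n_i^\top Bn_i
$$
for a symmetric matrix $B$ independent of $i$. Each orthonormal basis contributes $\operatorname{tr}B$, with opposite signs. The four values therefore sum to $-2/5$, and some $h_i\circ\Psi$ is not convex.

## 6 Conclusion and Future Work

For smooth data and each fixed upper-level variable, a uniformly PŁ penalty family is a convex family written in other coordinates. The only possible obstruction is the topology of the solution set, and two dummy variables remove it. The coordinates can be chosen smoothly in $x$ on balls that cover a dense open set.

Three questions remain open: (1) whether the theorem holds with only Lipschitz Hessians; (2) whether it holds for convex combinations of three functions; and (3) how well the distortion of $\Psi_x$ on a bounded sublevel set can be controlled by the problem constants.
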